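# Softmax Skip-Gram Can Learn Any Map from a Nearly Euclidean Semantic Space of Dimension at Least Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embedding has been interpreted as the recovery of a latent Euclidean metric from the co-occurrences of a random walk. We show that for softmax skip-gram this interpretation does not extend from Euclidean to nearly Euclidean spaces. We study separate word and context vectors of the true dimension $d$, fitted to single-lag counts from a ball in a torus, as the diffusion time $t$ tends to zero. For $d\ge7$ and any measurable map, we construct a smooth semantic space, with distances within a factor $1\pm\varepsilon$ of Euclidean ones, on which every globally optimal embedding approximates that map up to an affine transformation. Consequently, log co-occurrences can converge uniformly to squared Euclidean distances while no affine function of the optimal vectors locates the words better than a constant. On an exactly Euclidean space with $d\ge2$, we show that excess loss $o(t)$ guarantees recovery up to an affine map, and that this tolerance is sharp.

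## 1 Introduction

Word vectors are useful largely because of their geometry. Hashimoto, Alvarez-Melis and Jaakkola (2016), henceforth HAJ, explain this geometry by placing words in a latent semantic space and generating text by a random walk. In their model, negative log co-occurrences converge, after rescaling and removal of unigram terms, to squared geodesic distances. They argue from this limit that popular embedding algorithms are consistent when the space is Euclidean.

Their guarantees are of two kinds. For the SVD, they bound the error of the vectors by a perturbation argument. For the softmax form of `word2vec` (Mikolov et al., 2013), they compare objective values and conclude that the true coordinates are nearly optimal (HAJ, Theorem 8). No real semantic space is exactly Euclidean, so one would like to improve the second guarantee to match the first: if distances are nearly Euclidean, the optimal vectors should be nearly correct. We show that this improvement is impossible.

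Earlier work on identifiability does not settle the question. Under a spanning condition, softmax models with equal distributions have linearly related representations (Roeder et al., 2021), and this linear ambiguity already affects word similarities (Carrington et al., 2019). Vock et al. (2026) characterize the optima of weighted contrastive losses whose target geometry is exactly realizable. The closest result is due to Nielsen et al. (2025). Using nearly deterministic predictions, they show that *some* models with small loss have dissimilar representations. Closeness of logits restores similarity (Nielsen et al., 2026). Examples of this kind leave open that sufficiently accurate training finds the right representation. In our examples *every* optimum is wrong, in a way that can be prescribed in advance.

In the setting of Section 2, our contributions are the following:

- We identify the limit of optimal skip-gram vectors. When the metric admits a rigid pair of dual Hessian coordinates, the word and context vectors converge to that pair, up to affine maps and order. No continuity or uniform norm bound is imposed on the vectors (Section 3).
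- For $d\ge7$, we show that an arbitrarily small uniform change of any smooth metric makes the optimum approximate any prescribed map. Near the flat metric, nonlinear distortions occur even if the change is small in $C^k$. The first conclusion also holds for finite corpora whose counts are close enough to their limit (Section 4).
- For exactly Euclidean spaces with $d\ge2$, we determine the order of excess loss that guarantees affine recovery (Section 5).

## 2 Word vectors, context vectors and semantic spaces

A *semantic space* is a Riemannian metric $g$ on the torus $\mathbb R^d/\mathbb Z^d$, smooth unless stated otherwise. Let $\rho$ be its geodesic distance and $\nu=\sqrt{\det g}$ its volume density. Words are sampled from the volume, and the walk runs over the whole torus. We embed the words in the ball $\Omega=\{|x|<1/5\}$. This avoids boundary reflections, and for the flat metric $g=I$ it gives $\rho(x,y)=|x-y|$ on $\Omega$.

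**Co-occurrences.** We treat two co-occurrence densities on $\Omega\times\Omega$:

$$k_t(x,y)=p_t(x,y)\,\nu(x)\nu(y),\tag{W}$$

$$k_t(x,y)=(2\pi t)^{-d/2}e^{-\rho(x,y)^2/2t}\,\nu(x)\nu(y).\tag{L}$$

Here $p_t$ is the heat kernel of Brownian motion for $g$. Kernel (W) is the large-window limit of a walk on an undirected neighborhood graph of constant radius (HAJ, Lemma 4). The time $t$ is proportional to the lag times the squared radius. Kernel (L) counts consecutive words of the metric random walk with a Gaussian link (HAJ, Equation 1). Our results cover both unless we say otherwise. In both cases,

$$-2t\log k_t(x,y)\to\rho(x,y)^2\quad\text{uniformly as }t\to0.\tag{1}$$

For (W) this is Varadhan's formula (Hsu, 2002, Chapter 5). As in HAJ, the vocabulary grows first and $t$ decreases afterwards.

**Objective.** An *embedding* consists of bounded measurable word vectors $u:\Omega\to\mathbb R^d$, context vectors $v:\Omega\to\mathbb R^d$ and biases $b:\Omega\to\mathbb R$. The bounds may depend on $t$. Its score and prediction are

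$$s(x,y)=\frac{\langle u(x),v(y)\rangle}{t}+b(y),\qquad q(y\mid x)=\frac{e^{s(x,y)}}{\int_\Omega e^{s(x,y')}dy'}.$$

After rescaling the vectors and redefining $b$, this is the model with score $-|u(x)-v(y)|^2+b(y)$ analyzed by HAJ. Maximizing its likelihood is the same as minimizing the *excess loss*

$$\mathcal E_t=\iint_{\Omega^2}k_t(x,y)\log\frac{k_t(y\mid x)}{q(y\mid x)}\,dx\,dy,\qquad k_t(y\mid x)=\frac{k_t(x,y)}{\int_\Omega k_t(x,y')dy'}.$$

An embedding is *$t$-optimal* if its loss is at most $\inf\mathcal E_t+t$. This includes every global minimizer.

**Recovery error.** The objective determines the vectors at best up to affine maps. We therefore give the algorithm the best affine correction for free:

$$d_0(u,\Phi)=\frac1{|\Omega|}\int_\Omega\min(1,|u-\Phi|),\qquad \Delta(u,\Phi)=\inf_L d_0(L\circ u,\Phi),$$

where $L$ ranges over invertible affine maps. The distance $d_0$ metrizes convergence in measure. Recovery means $\Delta(u,\mathrm{id})\to0$.

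## 3 The semantic space seen by the softmax

The loss weights each pair by its count, so it is sensitive mainly to pairs at distance about $\sqrt t$. On these pairs, the mixed second derivative of $\log k_t$ is approximately $g/t$, and that of the score is $Du^\top Dv/t$. We therefore expect a good fit to satisfy $Du^\top Dv=g$. If $u=v$, this asks for an isometry. With separate vectors, it asks for the dual coordinates of information geometry (Amari and Nagaoka, 2000).

**Definition 1** (Hessian pair). *A Hessian pair consists of a smooth diffeomorphism $u$ of $\mathbb R^d$ and the map $v=\nabla\psi\circ u$, where $\psi$ is smooth and strongly convex. Its metric is the pullback $u^*D^2\psi=Du^\top Dv$, and its cubic form is $u^*D^3\psi$.*

For a symmetric 3-tensor $S$ on an inner product space, let $S_i$ denote the matrix $(S_{ijk})_{j,k}$ in an orthonormal basis.

**Definition 2** (Rigidity). *The tensor $S$ is rigid if the only symmetric 3-tensors $S'$ with $[S_i',S_j']=[S_i,S_j]$ for all $i,j$ are $\pm S$. A Hessian pair is rigid if its cubic form is rigid, relative to its metric, almost everywhere in $\Omega$, and is nowhere in $\Omega$ of the form $\xi^{\otimes3}$ (including zero).*

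**Theorem 3** (Limit of skip-gram). *Suppose that $g$ agrees on $\Omega$ with the metric of a rigid Hessian pair $(u^0,v^0)$. Then $\inf\mathcal E_t=O(t)$. Every sequence of embeddings with $t\to0$ and $\mathcal E_t=O(t)$ has a subsequence and invertible affine maps $L_t,L_t'$ for which $(L_tu_t,L_t'v_t)$ converges in measure to $(u^0,v^0)$ or to $(v^0,u^0)$.*

The proof is in Appendix A. Its strategy comes from the theory of thin elastic plates (Friesecke et al., 2002; Lewicka and Pakzad, 2011), with $\sqrt t$ in the role of thickness. In that theory the local symmetry is the compact rotation group. Here it is the general linear group, so the loss gives no direct bound on the gradients of the vectors.

To apply the theorem we need a supply of rigid pairs. Appendix B proves the following two lemmas.

**Lemma 4.** *Let $g_0$ be a semantic space, $\Psi$ a smooth diffeomorphism of $\mathbb R^d$, and $\varepsilon>0$. There are $R>0$ and a Hessian pair with*

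$$|Du^\top Dv-g_0|+|u/R-\Psi|+|v/R-\Psi|<\varepsilon\quad\text{on }\overline\Omega.$$

**Lemma 5.** *If $d\ge7$, any Hessian pair can be made rigid by a compactly supported perturbation of $\psi$ that is arbitrarily small in any given $C^k$ norm.*

## 4 Recovering arbitrary maps with word embeddings

### 4.1 Nearly Euclidean spaces

Our main result says that approximate knowledge of all distances places no constraint on the optimal embedding.

**Theorem 6.** *Let $d\ge7$, let $g_0$ be a semantic space, let $\Phi:\Omega\to\mathbb R^d$ be measurable, and let $0<\varepsilon<1$. There is a semantic space $g$ with*

$$(1-\varepsilon)g_0\le g\le(1+\varepsilon)g_0$$

*and $\inf\mathcal E_t=O(t)$ that has the following property. For each $\Lambda$ there is $t_0>0$ such that, for $t<t_0$, every embedding with $\mathcal E_t\le\Lambda t$ satisfies*

$$\Delta(u,\Phi)<\varepsilon\quad\text{and}\quad\Delta(v,\Phi)<\varepsilon.$$

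*In particular this holds for every $t$-optimal embedding once $t$ is small.*

For example, $\Phi$ may cut $\Omega$ into small regions and shuffle them. The loss still tends to zero, so a good fit gives no warning.

The resulting recovery error can be as large as possible. Let $\Delta_0=\min_{c\in\mathbb R^d}d_0(c,\mathrm{id})$ be the error of assigning the same location to every word. Shrinking any $u$ to a point shows that $\Delta(u,\mathrm{id})\le\Delta_0$.

**Corollary 7.** *For $d\ge7$ there are semantic spaces $g_N\to I$ uniformly and times $t_N\to0$ such that*

$$\sup_{x,y\in\Omega}\big|-2t_N\log k_{t_N}(x,y)-|x-y|^2\big|\to0,$$

*while $\Delta(u_N,\mathrm{id})\to\Delta_0$ for every sequence of $t_N$-optimal embeddings.*

The displayed limit is the property from which HAJ derive consistency. It does suffice for classical multidimensional scaling of the log counts (Sibson, 1979). On the same data, skip-gram is asymptotically no better than a constant.

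### 4.2 Spaces with small curvature

The metrics in Theorem 6 oscillate on a fine scale, and their curvature need not be small. Small curvature does not restore recovery, however. Let $\varphi:\mathbb R\to\mathbb R$ be smooth with $\varphi'>0$, and let $\varphi^\dagger$ be an antiderivative of $1/\varphi'$. We apply both coordinatewise.

**Theorem 8.** *Let $d\ge7$, $k\in\mathbb N$ and $\varepsilon>0$. There is a semantic space with $\|g-I\|_{C^k}<\varepsilon$ such that, for small $t$, every $t$-optimal embedding satisfies $\Delta(u,\varphi)<\varepsilon$ and $\Delta(v,\varphi^\dagger)<\varepsilon$, after possibly exchanging $u$ and $v$.*

With $\varphi(x)=e^{\theta x}$, the optimum approximately replaces every semantic coordinate by $e^{\theta x_i}$, or every one by $e^{-\theta x_i}$. The rate $\theta>0$ is arbitrary.

### 4.3 Finite corpora and generic spaces

Let $x_1,\dots,x_n$ be drawn independently from the normalized volume of $g$ on $\Omega$. Call their counts $C_{ij}$ *consistent at time $t$* if, for some normalizers $c_n$,

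$$\max_{i,j}\left|\log\frac{c_nC_{ij}\,\nu(x_i)\nu(x_j)}{k_t(x_i,x_j)}\right|\to0\quad\text{as }n\to\infty.$$

For (L), the ergodic theorem gives this when the corpus grows fast enough, since the stationary law of consecutive words is proportional to $e^{-\rho^2/2t}$. For (W), it is the local limit on which HAJ's analysis rests.

**Corollary 9.** *In Theorem 6, $g$ can be chosen so that the following holds almost surely for each sufficiently small fixed $t$. If the counts are consistent at time $t$, then for large $n$ the word vectors $\widehat x_i$ of every global optimum of the finite softmax objective satisfy*

$$\inf_L\frac1n\sum_i\min\big(1,|L\widehat x_i-\Phi(x_i)|\big)<\varepsilon.$$

Among merely continuous metrics, a single space can exhibit all maps.

**Corollary 10.** *Let $d\ge7$ and use kernel (L). A residual set of continuous metrics, in the uniform topology, has the following property. For every measurable $\Phi$ there are times $t_j\to0$ along which all $t_j$-optimal embeddings satisfy $\Delta(u_j,\Phi)\to0$.*

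## 5 Recovery in exactly Euclidean spaces

At the flat metric itself, optimal vectors are correct up to an affine map, in agreement with HAJ. The next result shows how accurate a comparison of objective values must be to imply this.

**Theorem 11.** *Let $d\ge2$ and $g=I$.*

*(a) We have $\inf\mathcal E_t=O(e^{-c/t})$ for some $c>0$. If $\mathcal E_t=o(t)$, then $\Delta(u_t,\mathrm{id})\to0$ and $\Delta(v_t,\mathrm{id})\to0$.*

*(b) For every $\kappa>0$ there are fixed $u,v$ with $\Delta(u,\mathrm{id})>0$ that achieve $\mathcal E_t\le\kappa t$ for all small $t$, with suitable biases.*

*(c) For every measurable $\Phi$ there are embeddings with $\mathcal E_t\to0$, $\Delta(u_t,\Phi)\to0$ and $\Delta(v_t,\Phi)\to0$.*

Part (b) uses the known fact that a flat metric has non-affine Hessian coordinates (see Totaro, 2004). The results of Sections 4 and 5 are proved in Appendix C.

## 6 Discussion

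Convergence of log co-occurrences to squared Euclidean distances does not make skip-gram a metric recovery method. Separate word and context vectors learn Hessian coordinates, which depend discontinuously on the metric.

Our results concern the full softmax, a single lag, and embedding dimension equal to $d$. The threshold $t_0$ depends on $g$, and we do not estimate it. We make no claim about negative sampling, `GloVe`, tied vectors or natural text. The condition $d\ge7$ enters only through Lemma 5, and we do not know the smallest dimension in which Theorem 6 holds.

# Appendix

## A Convergence of embeddings with small loss

Write $h=\sqrt t$, $z=(y-x)/h$ and $w=(2\pi)^{-d/2}\nu^2$. Constants may depend on the metric and on any fixed Hessian pair. For small $h$, uniformly on $\Omega^2$,

$$k_t=h^{-d}w(x)\exp\Big(-\tfrac12g_x(z,z)+O\big(h(1+|z|^3)\big)\Big),\qquad k_t\le Ch^{-d}e^{-c|z|^2}.\tag{2}$$

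For (L), this follows from $\rho\asymp|x-y|$ and $\rho^2=g_x(y-x,y-x)+O(|x-y|^3)$. For (W), we also use the uniform near-diagonal expansion

$$p_t=(2\pi t)^{-d/2}e^{-\rho^2/2t}\big(H_0(x,y)+O(t)\big),$$

where $H_0$ is smooth and $H_0(x,x)=1$ (Hsu, 2002, Chapter 5). Away from the diagonal, (1) suffices, because $h|z|^3\ge c/t$ there. For $g=I$, summing over lattice translates shows that the error in (2) is $O(e^{-c/t})$.

Let $\mathcal L(f)=e^f-1-f$. Minimizing over $a(x)$ separately for each $x$ gives

$$\mathcal E_t=\min_a\iint k_t\,\mathcal L(f),\qquad f(x,y)=s(x,y)+a(x)-\log k_t(x,y).\tag{3}$$

### A.1 The loss of a Hessian pair

Let $(u,v)$ be a Hessian pair with metric $\tilde g$. Its Bregman divergence

$$\mathcal B(x,y)=\psi(u(x))-\psi(u(y))-\langle v(y),u(x)-u(y)\rangle$$

satisfies $\mathcal B\ge c|x-y|^2$ and $\mathcal B=\frac12\tilde g_x(y-x,y-x)+O(|x-y|^3)$ on $\Omega^2$. It equals $-\langle u(x),v(y)\rangle$ up to functions of one variable. We can therefore choose $a,b$ so that $e^{s+a}=\tilde k:=h^{-d}w(x)e^{-\mathcal B/t}$. Since $\mathcal L(f)\le\frac12f^2\max(1,e^f)$,

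$$\mathcal E_t\le\tfrac12\iint\max(k_t,\tilde k)\log^2(\tilde k/k_t).\tag{4}$$

By (2), the logarithm is $\frac12(g_x-\tilde g_x)(z,z)+O(h(1+|z|^3))$. Both kernels have Gaussian bounds, so

$$\tilde g=g\ \Rightarrow\ \mathcal E_t=O(t),\qquad |\tilde g-g|\le\varepsilon\ \Rightarrow\ \limsup_{t\to0}\mathcal E_t\le C_g\varepsilon^2.\tag{5}$$

The second implication holds for small $\varepsilon$ by dominated convergence in $(x,z)$, and $C_g$ depends only on $g$.

### A.2 A compactness lemma

Let $\Omega_h$ be the ball $\{|x|<1/5-h\}$.

**Lemma 12.** *Along a sequence $h\to0$, let $\chi_h:\Omega_h\to[0,1]$ be smooth with $\|1-\chi_h\|_1+\|\nabla\chi_h\|_1\to0$. Let $F_h$ be a smooth map into $GL(N)$ on an open subset of $\Omega_h$ containing the support of $\chi_h$. Extend $\omega_k^h=F_h^{-1}\partial_kF_h$ by zero. Suppose that $\omega^h$ is the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $L^1$. Then, along a subsequence:*

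1. *$\omega^h$ converges weakly to some $\omega\in L^2(\Omega)$, and for suitable points $y_h$, the maps $F_h(y_h)^{-1}F_h$ converge in measure to some $F:\Omega\to GL(N)$.*
2. *$\partial_k\omega_l-\partial_l\omega_k+[\omega_k,\omega_l]=0$ in distributions.*
3. *If $\omega_k=F_0^{-1}\partial_kF_0$ for a smooth $F_0:\overline\Omega\to GL(N)$, then $FF_0^{-1}$ is constant.*

*Proof.* The function $\ell(A)=\log(|A|^2+|A^{-1}|^2)$, with Frobenius norms, has compact sublevel sets in $GL(N)$. It satisfies $|d\ell_A(AX)|\le2|X|$.

For $\beta\ge0$ on $\Omega_h$, let $I_\beta(x,y)=\int_0^1\beta(y+r(x-y))\,dr$. Changing variables in $x$ when $r\ge1/2$, and in $y$ otherwise, gives $\iint I_\beta\le2^d|\Omega|\|\beta\|_1$. By Markov's inequality there is a point $y_h$ with $\chi_h(y_h)>3/4$ and

$$\int I_\beta(x,y_h)\,dx\le C\|\beta\|_1\quad\text{for both }\beta=|\nabla\chi_h|\text{ and }\beta=|\omega^h|.$$

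Multiply $F_h$ on the left so that $F_h(y_h)=I$. This leaves $\omega^h$ unchanged. For $x$ outside a set of measure $o(1)$, we have $\chi_h>1/2$ on the whole segment $[y_h,x]$. For those $x$,

$$\ell(F_h(x))\le\ell(I)+2I_{|\omega^h|}(x,y_h).$$

Hence the distributions of $F_h$ are asymptotically tight in $GL(N)$.

For $\theta\in C_c^\infty(GL(N))$,

$$\partial_k\big(\chi_h\theta(F_h)\big)=\theta(F_h)\partial_k\chi_h+\chi_h\,d\theta_{F_h}(F_h\omega_k^h).\tag{6}$$

Thus $\chi_h\theta(F_h)$ is bounded in $W^{1,1}$, and so is precompact in $L^1_{\rm loc}$. Let $\theta_m=\vartheta(\ell/m)$, where $\vartheta$ is a smooth cutoff equal to one below $1$ and zero above $2$. Apply precompactness to the entries of $\theta_m(A)A$ and take a diagonal subsequence. With tightness, this gives $F_h\to F$ in measure. Weak compactness in $L^2$ completes part 1.

The coefficient of $\omega_k^h$ in (6) is bounded and converges in measure, so we may pass to the limit:

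$$\theta(F)\in H^1,\qquad\partial_k\theta(F)=d\theta_F(F\omega_k).$$

Put $\zeta=\theta_m(F)$, $P=\zeta F^{-1}$ and $Q=\theta_{3m}(F)F$. These lie in $H^1\cap L^\infty$, and $|\nabla\zeta|\le C|\omega|/m$. The distributional identity

$$\partial_k(P\partial_lQ)-\partial_l(P\partial_kQ)=\partial_kP\,\partial_lQ-\partial_lP\,\partial_kQ$$

becomes

$$\partial_k(\zeta\omega_l)-\partial_l(\zeta\omega_k)+\zeta[\omega_k,\omega_l]=(\partial_k\zeta)\omega_l-(\partial_l\zeta)\omega_k.$$

The right side is $O(1/m)$ in $L^1$. Letting $m\to\infty$ proves part 2.

For part 3, apply (6) to $F_hF_0^{-1}$. Its logarithmic derivative $F_0(\omega_k^h-\omega_k)F_0^{-1}$ tends weakly to zero. Therefore $\theta(FF_0^{-1})$ is constant for every $\theta$. ∎

### A.3 Proof of Theorem 3

The bound on the infimum is (5). Now let $(u,v,b)$ depend on $h$ and have $\mathcal E_t=O(h^2)$. Take $f$ from (3), with the minimizing $a$. The proof has four steps.

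**(1) Smoothing the vectors.** Fix a smooth probability density $\eta$ with compact support in the unit ball. For $x\in\Omega_h$, set

$$U(x)=\int\eta(\alpha)u(x+h\alpha)\,d\alpha,\qquad V(x)=\int\eta(\beta)v(x+h\beta)\,d\beta.$$

Let $\bar f(x)$ be the average of $|f|$ over $B(x,h)^2$, and let $\tilde f(x)$ be the average of $|f(x,\cdot)|$ over $B(x,h)$.

The function $r\mapsto\mathcal L(-r)$ is convex and comparable to $\min(r^2,r)$ for $r\ge0$, and $\mathcal L(f)\ge\mathcal L(-|f|)$. Also $k_t\ge ch^{-d}$ when $|x-y|\le2h$. Jensen's inequality and Fubini's theorem give

$$\int_{\Omega_h}\big[\min(\bar f^2,\bar f)+\min(\tilde f^2,\tilde f)\big]\le C\mathcal E_t.\tag{7}$$

For $|\alpha|,|\beta|<1$, equations (2) and (3) imply

$$h^{-2}\langle u(x+h\alpha),v(x+h\beta)\rangle=g_x(\alpha,\beta)+A_x(\alpha)+A'_x(\beta)+f(x+h\alpha,x+h\beta)+O(h)\tag{8}$$

for some bounded functions $A_x,A_x'$. Integrate (8) against $\partial_i\eta(\alpha)\partial_j\eta(\beta)$, and then against the same product with one further derivative on either factor. The terms $A_x,A_x'$ vanish in each case, and the term $g_x(\alpha,\beta)$ vanishes in the last two. With $G=DU^\top DV$ and $r=h+\bar f$, we obtain

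$$|G-g|\le Cr,\qquad |DV^\top\partial_kDU|+|DU^\top\partial_kDV|\le Cr/h.\tag{9}$$

By (7), $\int\min(r^2,r)=O(h^2)$.

Next integrate (8) against $\partial_j\eta(\beta)$ only, and subtract its $\eta$-average in $\alpha$ from its value at $\alpha=0$. This gives

$$|DV^\top(u-U)|\le Ch(1+\bar f+\tilde f).\tag{10}$$

**(2) Passing to the limit.** Choose $\delta>0$ so that matrices within $3\delta$ of a value of $g$ have uniformly bounded inverses. Let $\chi_h$ be a fixed smooth function of $G-g$, with values in $[0,1]$, equal to one when $|G-g|\le\delta$ and zero when $|G-g|\ge2\delta$.

By (9), $r\ge c$ wherever $|G-g|\ge\delta$, and $|\nabla(G-g)|\le Cr/h$ everywhere. Since $\int_{\{r\ge c\}}r=O(h^2)$, we get $\|1-\chi_h\|_1+\|\nabla\chi_h\|_1=O(h)$.

On $\{|G-g|<3\delta\}$, define

$$\Gamma_k^h=(DU)^{-1}\partial_kDU=G^{-\top}DV^\top\partial_kDU,$$

$$\Gamma_k^{*h}=(DV)^{-1}\partial_kDV=G^{-1}DU^\top\partial_kDV.$$

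Both are bounded by $Cr/h$. Their restrictions to $\{r\le1\}$ are bounded in $L^2$, and their restrictions to $\{r>1\}$ are $O(h)$ in $L^1$. Lemma 12 therefore applies to

$$F_h=\begin{pmatrix}DU&U\\0&1\end{pmatrix},\qquad F_h^{-1}\partial_kF_h=\begin{pmatrix}\Gamma_k^h&e_k\\0&0\end{pmatrix},$$

and to the corresponding matrix for $V$. We obtain limits $\Gamma,\Gamma^*\in L^2$, each of which satisfies

$$\partial_k\Gamma_l-\partial_l\Gamma_k+[\Gamma_k,\Gamma_l]=0,\qquad\Gamma_ke_l=\Gamma_le_k.\tag{11}$$

The second identity is inherited from the symmetry of second derivatives. We also have

$$\partial_k(\chi_hG)=G\,\partial_k\chi_h+\chi_h\big((\Gamma_k^h)^\top G+G\Gamma_k^{*h}\big).$$

Since $\chi_hG\to g$ boundedly in measure, it follows that

$$\partial_kg=\Gamma_k^\top g+g\Gamma_k^*.\tag{12}$$

**(3) Identifying the limit.** Put $\Gamma^g=(\Gamma+\Gamma^*)/2$ and $K=(\Gamma-\Gamma^*)/2$. Adding (12) to its transpose shows that $\Gamma^g$ is compatible with $g$. It is torsion-free by (11), so it is the Levi-Civita connection. Subtracting the transpose shows that $gK_k$ is symmetric. With (11), this makes $g(K_ke_i,e_j)$ a symmetric 3-tensor.

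Adding and subtracting the two versions of (11) gives

$$[K_k,K_l]=-R^g_{kl},\qquad \partial_kK_l-\partial_lK_k+[\Gamma_k^g,K_l]-[\Gamma_l^g,K_k]=0,\tag{13}$$

where $R^g$ is the curvature of $g$. These are weak forms of the Gauss and Codazzi equations of Hessian geometry (see Amari and Armstrong, 2014).

The smooth matrices $\Gamma_k^0=(Du^0)^{-1}\partial_kDu^0$ and $\Gamma_k^{0*}=(Dv^0)^{-1}\partial_kDv^0$ also satisfy (11) and (12). Their half-difference $K^0$ therefore satisfies (13). Differentiating $Dv^0=D^2\psi(u^0)Du^0$ shows that the tensor of $K^0$ is $-1/2$ times the cubic form of the pair.

Rigidity and the first equation of (13) give $K=\sigma K^0$ for a measurable sign $\sigma$. The second equation then gives

$$(\partial_k\sigma)K_l^0-(\partial_l\sigma)K_k^0=0$$

in distributions. At each point, the linear map $\xi\mapsto(\xi_kK_l^0-\xi_lK_k^0)_{k,l}$ is injective. Indeed, a nonzero vector in its kernel would give $K_k^0=\xi_kA$ for some matrix $A$, and symmetry would make the cubic form a cube. This map thus has a smooth left inverse, so $\nabla\sigma=0$. Hence $(\Gamma,\Gamma^*)$ equals $(\Gamma^0,\Gamma^{0*})$ or $(\Gamma^{0*},\Gamma^0)$.

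**(4) Returning to the vectors.** Consider the first case, since the second is symmetric. Parts 1 and 3 of Lemma 12 provide invertible affine maps $L_h$, with linear parts $M_h$, such that $L_hU\to u^0$ and $M_hDU\to Du^0$ in measure. On $\{\chi_h>0\}$,

$$L_hu-L_hU=(M_hDU)\,G^{-\top}DV^\top(u-U).$$

This tends to zero in measure by (7) and (10). The same argument applies to $v$. ∎

## B Construction of rigid Hessian pairs

### B.1 Proof of Lemma 4

We adapt the corrugations of Nash (1954) and Kuiper (1955), oscillating the coordinates and the potential together.

**Decomposing the metric.** Let $\bar g$ be the pushforward of $g_0$ by $R\Psi$ from a ball slightly larger than $\Omega$. Then $\bar g=O(R^{-2})$. For $E=I-\bar g$,

$$E=\sum_{i<j}\sum_\pm\Big(\frac1{4d}\pm\frac{E_{ij}}2\Big)(e_i\pm e_j)^{\otimes2}+\sum_i\Big(E_{ii}-\frac{d-1}{2d}\Big)e_i^{\otimes2}.$$

Fix $R$ so large that all coefficients are positive. Take a smooth cutoff $0\le\zeta\le1$, compactly supported in the domain of $\bar g$ and equal to one on $R\Psi(\overline\Omega)$. Then

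$$\gamma:=I-\zeta^2E=I-\sum_{j=1}^Ja_j^2\xi_j\xi_j^\top$$

is uniformly positive definite on $\mathbb R^d$, with constant vectors $\xi_j\ne0$ and $a_j\in C_c^\infty$. By splitting terms into equal pieces, we may assume $a_j^2\xi_j\xi_j^\top\le\gamma/4$. Let $\gamma_j\ge\gamma$ be $I$ minus the first $j$ terms.

We claim that for every $j$ and $\delta>0$ there are a strongly convex $\psi$ and a diffeomorphism $\tau$, equal to $|y|^2/2$ and the identity outside a compact set, such that

$$|\tau-\mathrm{id}|+|\nabla\psi-\mathrm{id}|+|\tau^*D^2\psi-\gamma_j|<\delta.\tag{14}$$

The lemma follows by taking $j=J$, $\delta$ small and $u=\tau\circ R\Psi$. The case $j=0$ is trivial.

**One corrugation.** Suppose that $(\psi,\tau)$ satisfies (14) for $j-1$ with a sufficiently small error. Define

$$H=D^2\psi,\qquad p=\xi_j\cdot\tau^{-1},\qquad\xi=\nabla p,\qquad a=a_j\circ\tau^{-1},$$

$$m=\xi^\top H^{-1}\xi,\qquad X=H^{-1}\xi/m,\qquad c=1-a^2m,\qquad A=a\sqrt{2m/c}.$$

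Since $\tau^*H$ is close to $\gamma_{j-1}$, we have $a^2\xi\xi^\top\le0.3H$. Thus $c\ge0.7$ and $A^2\le6/7$. Also $c(1+A^2/2)=1$. For large $\lambda$, put

$$\kappa(y)=y+\frac A\lambda\sin(\lambda p)X,\qquad\tilde\psi=\psi-\frac{c}{m\lambda^2}\Big(2A\cos\lambda p+\frac{A^2}8\cos2\lambda p\Big).$$

We have $D\kappa=I+A\cos(\lambda p)X\xi^\top+O(1/\lambda)$ and $\xi\cdot X=1$. So $D\kappa$ has a bounded inverse, uniformly for large $\lambda$. The map $\kappa$ is the identity outside a compact set. It is therefore a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism.

Let $H_\perp=H-\xi\xi^\top/m$, so that $H_\perp X=0$. Let $H'=H-a^2\xi\xi^\top=H_\perp+(c/m)\xi\xi^\top$. Direct differentiation, using $c(1+A^2/2)=1$, shows that $D^2\tilde\psi$ and $\kappa^*H'$ both equal

$$H_\perp+\frac cm(1+A\cos\lambda p)^2\xi\xi^\top+O(1/\lambda).$$

In particular $\tilde\psi$ is strongly convex. For $\tilde\tau=\kappa^{-1}\circ\tau$,

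$$\tilde\tau^*D^2\tilde\psi=\tau^*H'+O(1/\lambda)=\tau^*H-a_j^2\xi_j\xi_j^\top+O(1/\lambda).$$

The maps $\tau$ and $\nabla\psi$ change by $O(1/\lambda)$. This proves (14) for $j$. ∎

### B.2 Almost every cubic is rigid

Rigidity of the Gauss equations for Euclidean submanifolds was studied by Berger et al. (1983). We need a version for totally symmetric tensors. The second half of our proof follows the tangent-space argument that Connelly (2005) used for bar frameworks.

**Lemma 13.** *For $d\ge7$, almost every symmetric 3-tensor on $\mathbb R^d$ is rigid.*

*Proof.* Write $S_{ik}$ for the vector $(S_{ikm})_m$, and define

$$B(S,T)_{ijkl}=S_{ik}\cdot T_{jl}+T_{ik}\cdot S_{jl}-S_{il}\cdot T_{jk}-T_{il}\cdot S_{jk}.$$

Then $Q(S)=B(S,S)/2$ has entries $[S_i,S_j]_{kl}$, and $dQ_S=B(S,\cdot)$. For a unit vector $\xi$ and $x,y,z\perp\xi$,

$$B(S,\xi^{\otimes3})(\cdot,x,y,z)=0,\qquad B(S,\xi^{\otimes3})(\xi,x,\xi,z)=S(\xi,x,z).\tag{15}$$

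Call $(S,\xi)$ *good* if the multiples of $\xi^{\otimes3}$ are the only symmetric $T$ with $B(S,T)(\cdot,x,y,z)=0$ for all $x,y,z\perp\xi$.

**(1) A good pair exists.** Number the coordinates $0,\dots,d-1$ and take $\xi=e_0$. In this step, letter indices are nonzero and are added cyclically modulo $d-1\ge6$. Choose distinct positive numbers $\mu_i$.

Let $S^0$ have entries $S^0_{0ii}=\mu_i$, and let $S^1$ have entries $S^1_{i-1,i,i+1}=1$. Extend both by symmetry and set all other entries to zero. We claim that $(S^0+\epsilon S^1,e_0)$ is good for small $\epsilon\ne0$.

For a symmetric $T$, write $N_{jl}=T_{0jl}$ and $a_k=T_{00k}$. Then

$$B(S^0,T)_{ijkl}=\mu_i\delta_{ik}N_{jl}+\mu_j\delta_{jl}N_{ik}-\mu_i\delta_{il}N_{jk}-\mu_j\delta_{jk}N_{il},\tag{16}$$

$$B(S^0,T)_{0jkl}=(\mu_k-\mu_l)T_{jkl}+\mu_j\delta_{jl}a_k-\mu_j\delta_{jk}a_l.\tag{17}$$

By (16), every tensor $W$ in the range of $B(S^0,\cdot)$ satisfies

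$$W_{ijkl}=0,\qquad W_{ijil}/\mu_i=W_{kjkl}/\mu_k\qquad(i,j,k,l\text{ distinct}).\tag{18}$$

Suppose that the claim fails along a sequence $\epsilon\to0$. Choose witnesses $T^\epsilon$ of norm one with $T^\epsilon_{000}=0$, and let $T$ be a limit point. Then (16) and (17) vanish for $T$. On nonzero indices, $B(S^1,T^\epsilon)=-B(S^0,T^\epsilon)/\epsilon$. Hence $W=B(S^1,T)$ satisfies (18).

The vanishing of (16) gives $N_{jl}=0$ for $j\ne l$, and $N_{ii}/\mu_i+N_{jj}/\mu_j=0$ for $i\ne j$. Thus $N=0$. The vanishing of (17) gives $T_{jkl}=0$ for distinct indices, and

$$T_{ljj}=\frac{\mu_j}{\mu_j-\mu_l}\,a_l\qquad(j\ne l).$$

In particular, for $j\ne l$ the vector $T_{jl}$ is supported on the coordinates $j,l$.

Fix $l$ and take $(i,j,k)=(l+2,l+3,l+4)$. Since $d-1\ge6$, the only consecutive triple among these four indices is $\{i,j,k\}$. Therefore

$$0=W_{ijkl}=T_{ljj}-T_{lii}=a_l\Big(\frac{\mu_j}{\mu_j-\mu_l}-\frac{\mu_i}{\mu_i-\mu_l}\Big).$$

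The bracket is nonzero, so $a_l=0$. Only the entries $T_{iii}$ remain, and $W_{ijil}=T_{iii}S^1_{ijl}$ for distinct $i,j,l$. Apply the second identity of (18) with $(j,l,k)=(i-1,i+1,i+3)$. Here $S^1_{ijl}=1$ and $S^1_{kjl}=0$, so $T_{iii}=0$. Thus $T=0$, a contradiction.

**(2) Generic rigidity.** Goodness is a maximal rank condition on a matrix that depends linearly on $S$. So $(S,e_0)$ is good for almost every $S$. By rotation invariance and Fubini's theorem, almost every $S$ has both of the following properties:

- $(S,\xi)$ is good for almost every unit vector $\xi$.
- $S(\xi,\eta,\zeta)\ne0$ for almost every orthonormal triple.

Call such tensors *regular*. For regular $S$ the map $B(S,\cdot)$ is injective, since an element of its kernel is a multiple of two nonproportional cubes.

The nonrigid tensors form a semialgebraic set. Suppose that it has positive measure. By semialgebraic choice and $C^1$ cell decomposition (van den Dries, 1998, Chapters 6 and 7), some nonempty open set carries a $C^1$ map $S\mapsto S'\ne\pm S$ with $Q(S')=Q(S)$.

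Differentiate this identity at a regular $S$. The range of $B(S,\cdot)$ is then contained in that of $B(S',\cdot)$. The former has the largest possible dimension, so the ranges are equal.

For each good $\xi$, we can thus write $B(S',\xi^{\otimes3})=B(S,T)$. By (15) and goodness, $T=\lambda(\xi)\xi^{\otimes3}$, and

$$S'(\xi,x,z)=\lambda(\xi)S(\xi,x,z)\qquad(x,z\perp\xi).$$

Symmetry and regularity give $\lambda(\xi)=\lambda(\eta)$ for almost every orthonormal pair. Two independent uniform unit vectors orthogonal to a common uniform unit vector have a joint law equivalent to the product law. Hence $\lambda$ is almost everywhere constant.

By continuity, $E=S'-\lambda S$ satisfies $E(\xi,x,x)=0$ whenever $\xi\perp x$. The odd function $E(x,x,x)$ is therefore constant on the sphere, so $E=0$. Finally, $Q(S)=\lambda^2Q(S)$, and $Q(S)\ne0$ by injectivity. Thus $S'=\pm S$, a contradiction. ∎

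### B.3 Proof of Lemma 5

Replace $\psi$ by $\psi+\zeta P$, where $\zeta$ is a fixed cutoff equal to one near $u(\overline\Omega)$ and $P$ is a small polynomial with terms of degrees two and three. Strong convexity is preserved.

For fixed $y$, the map $P\mapsto(D^2(\psi+P)(y),D^3(\psi+P)(y))$ is an affine bijection. By Lemma 13, the pairs consisting of an inner product and a nonrigid tensor form a null semialgebraic set. Fubini's theorem shows that, for almost every small $P$, the cubic form is rigid almost everywhere in $\Omega$.

If the cubic form is a cube somewhere, then $D^3P$ lies in the image of the smooth map $(\xi,y)\mapsto\xi^{\otimes3}-D^3\psi(y)$. This image is null because $2d<\binom{d+2}3$. So almost every small $P$ gives a rigid pair. ∎

## C Recovery and non-recovery proofs for word embedding

We use two elementary facts.

**Approximation by diffeomorphisms.** For $d\ge2$, every measurable $\Phi$ is a $d_0$-limit of diffeomorphisms of $\mathbb R^d$. It suffices to treat uniformly continuous $\Phi$. Cover most of $\Omega$ by finitely many small disjoint closed balls, and choose distinct targets near the values of $\Phi$ at their centers. Since $d\ge2$, some diffeomorphism sends the centers to the targets. Precompose it with radial contractions, supported in slightly larger disjoint balls, that move each ball close to its center.

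**Stability of the loss.** If $\log k$ and the score each change by at most $\delta\le1$ uniformly, the new loss satisfies

$$\mathcal E'\le\mathcal E+C\delta(\|k\|_1+\mathcal E).\tag{19}$$

This follows from (3), the bound $|f|\le1+\mathcal L(f)$, and the identity $\mathcal L(f+r)=e^r\mathcal L(f)+(e^r-1)f+\mathcal L(r)$.

*Proof of Theorem 6.* Approximate $\Phi$ by a diffeomorphism, and apply Lemmas 4 and 5. We obtain a rigid pair with $d_0(u^0/R,\Phi)<\varepsilon$ and $d_0(v^0/R,\Phi)<\varepsilon$, whose metric lies strictly between $(1-\varepsilon)g_0$ and $(1+\varepsilon)g_0$ near $\overline\Omega$. Interpolate this metric with $g_0$ outside $\overline\Omega$ to define $g$.

Theorem 3 gives $\inf\mathcal E_t=O(t)$. Suppose that the conclusion fails for some $\Lambda$ along a sequence $t\to0$. By Theorem 3, along a subsequence, affine images of $u_t$ and $v_t$ converge in measure to $u^0/R$ and $v^0/R$ in some order. This is a contradiction. ∎

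*Proof of Corollary 7.* Apply Theorem 6 with $g_0=I$, $\varepsilon=1/N$ and $\Phi_N(x)=Nx\bmod1\in[0,1)^d$. Choose $t_N<1/N$ so small that the theorem applies to $t_N$-optimal embeddings and the error in (1) is at most $1/N$. This gives the stated limit for the log counts.

After an affine change, $d_0(u_N,\Phi_N)\to0$. For $X$ uniform on $\Omega$, the pair $(X,u_N(X))$ then converges in law to $(X,Z)$, where $Z$ is uniform on $[0,1]^d$ and independent of $X$.

Let $L_N$ be any affine maps. Along a subsequence on which $L_N\to L$,

$$d_0(L_Nu_N,\mathrm{id})\to\mathbb E\min(1,|LZ-X|)\ge\Delta_0.$$

Along a subsequence on which $\|L_N\|\to\infty$, we may assume $L_N/\|L_N\|\to L\ne0$. Then $LZ\ne0$ almost surely, so the error tends to $1\ge\Delta_0$. Hence $\liminf\Delta(u_N,\mathrm{id})\ge\Delta_0$. ∎

*Proof of Theorem 8.* Modify $\varphi$ outside $[-1/4,1/4]$ so that $\varphi'$ is bounded above and away from zero. Define $\psi_1$ by $\psi_1'\circ\varphi=\varphi^\dagger$, so that $\psi_1''\circ\varphi=(\varphi')^{-2}$. With $\psi(y)=\sum_i\psi_1(y_i)$, the maps $(\varphi,\varphi^\dagger)$ form a Hessian pair with metric $I$.

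Make this pair rigid by Lemma 5, using a perturbation small in $C^{k+2}$. Join its metric to $I$ with a fixed cutoff, and apply Theorem 3 as in the proof of Theorem 6. ∎

*Proof of Corollary 9.* Apply Theorem 6 with an accuracy $\varepsilon'\le\min(\varepsilon,1/2)$. By (5), the smooth pair in its proof has loss at most $\Lambda_0t$ for small $t$. Fix such a $t$ below the threshold for $\Lambda_0+2$.

Almost surely, $\Omega$ has partitions into $n$ cells of equal $g$-volume, with the $i$th cell within $o(1)$ of $x_i$, uniformly in $i$ (García Trillos and Slepčev, 2015). On the product of cells $i$ and $j$, put $\widehat k=c_nC_{ij}\nu(x)\nu(y)$. Then $\log(\widehat k/k_t)\to0$ uniformly.

Extend finite word and context vectors as constants on the cells, and extend the biases as $b_j+\log\nu(y)$. The loss of this extension for $\widehat k$ is the finite negative log-likelihood, up to a positive factor and an additive constant.

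Sample the smooth embedding at the $x_i$, with biases $b(x_j)-\log\nu(x_j)$. The extended score differs from the smooth score by $o(1)$. By (19), the finite optimum therefore has loss at most $\Lambda_0t+o(1)$ for $\widehat k$. A second application of (19) gives the same bound for $k_t$. Hence its extension satisfies $\Delta(\widehat u,\Phi)<\varepsilon'$.

The step function with values $\Phi(x_i)$ converges to $\Phi$ in measure, by continuous approximation and the law of large numbers. The normalized $g$-volume has density bounded in terms of $g_0$ alone. So the empirical error is at most $C_{g_0}\varepsilon'+o(1)$, and it remains to take $\varepsilon'$ small. ∎

*Proof of Corollary 10.* Continuous metrics form an open subset of a Banach space, and hence a Baire space. For a map $\Phi$ and an integer $j\ge2$, let $O_{\Phi,j}$ be the set of metrics for which, at some $t<1/j$, all $t$-optimal embeddings satisfy $\Delta(u,\Phi)<1/j$.

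The metrics supplied by Theorem 6 for $\Phi$ with $\varepsilon\le1/j$ are dense. Fix one, with $\Lambda_0$ and $t<1/j$ chosen as in the previous proof. At this fixed $t$, the logarithm of kernel (L) depends continuously on the metric in the uniform norm. By two applications of (19), every $t$-optimal embedding for a sufficiently close metric has loss at most $(\Lambda_0+2)t$ for the original one.

Thus $O_{\Phi,j}$ contains a dense open set. Intersect these sets over $j$ and over a countable $d_0$-dense family of maps. ∎

*Proof of Theorem 11.* (a) Taking $u=v=\mathrm{id}$ in (4) gives the bound on the infimum. For the flat metric, the error in (8) is $O(e^{-c/t})$. Steps 1 and 2 of Appendix A.3 therefore hold with $r=\bar f+e^{-c/t}$.

If $\mathcal E_t=o(t)$, then $\int\min(r^2,r)=o(h^2)$, so $\Gamma=\Gamma^*=0$. Step 4 now applies with $u^0=v^0=\mathrm{id}$. Every subsequence thus has a further subsequence along which both recovery errors vanish.

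(b) For $0<\theta\le1$, take $u_1=e^{\theta x_1}/\theta$ and $v_1=-e^{-\theta x_1}/\theta$, and leave the other coordinates unchanged. With $r=x_1-y_1$, the function $-\langle u(x),v(y)\rangle$ equals, up to functions of one variable,

$$\mathcal B=\frac{e^{\theta r}-1-\theta r}{\theta^2}+\frac12\sum_{i\ge2}(x_i-y_i)^2.$$

On $\Omega^2$ we have $\mathcal B\ge c|x-y|^2$ and $\big|\mathcal B-\frac12|x-y|^2\big|\le\theta|x-y|^3$, with $c$ independent of $\theta$. So (4) gives $\mathcal E_t\le C\theta^2t+O(e^{-c/t})$. Choose $\theta$ with $C\theta^2<\kappa$.

The affine images of $u$ form a finite-dimensional space, which is closed under convergence in measure and does not contain the identity. Hence $\Delta(u,\mathrm{id})>0$.

(c) By approximation and Lemma 4, for each small $\varepsilon$ there is a Hessian pair with $\Delta(u,\Phi)<\varepsilon$, $\Delta(v,\Phi)<\varepsilon$ and metric within $\varepsilon$ of $I$ on $\Omega$. By (5), it has $\limsup\mathcal E_t\le C\varepsilon^2$. Let $\varepsilon$ tend to zero sufficiently slowly with $t$. ∎
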